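\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\calclayout

\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\BB{{\mathbb B}}
\def\AAA{{\mathbf A}}
\def\GGG{{\mathbf G}}
\def\PPP{{\mathbf P}}
\def\ZZZ{{\mathbf Z}}
\def\cC{{\mathcal C}}
\def\cK{{\mathcal K}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cW{{\mathcal W}}
\def\eps{\varepsilon}
\def\tO{\widetilde O}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\conv}{conv}

\title[Grid plus sample]{Grid plus sample: the optimal cost of solving convex Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
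This paper determines, up to logarithmic factors, the work needed to solve a finite horizon Markov decision process with convex value functions in a fixed state dimension $d$. Let $T$ be the horizon, $L$ a Lipschitz bound, $\eps$ the accuracy, and $R=TL/\eps$. A Bellman step calls for about $R^{d/2}$ grid points and $R^2$ sampled disturbances, and the usual schemes pay at least the product of these numbers. Their sum is shown to suffice. A randomized algorithm returns an $\eps$-optimal policy and convex lower and upper bounding functions at distance $\eps$ in time $\tO(T(R^{d/2}+R^2))$. It needs no smoothness, no transition density and no bound on the dimension of the disturbances. If the disturbances take $n$ values, the time is $\tO(TR^{d/2}\min(n,R^2)^{(1-d/4)^+})$. Lower bounds show that these costs are optimal in $T$, $\eps$ and $n$, and that deterministic algorithms must pay the product $TnR^{d/2}$.
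\end{abstract}

\maketitle

\section{Introduction}

A numerical method for a Markov decision process with a continuous state has two tasks. It must represent the value functions, and it must estimate the expectations in the Bellman recursion. When the value functions are convex, Hinz \cite{hinz} and Yee \cite{yee} use tangents on a grid of $m$ points for the first task and a sampling of $n$ disturbances for the second. Yee proves convergence as $m$ and $n$ grow, constructs lower and upper bounding functions, and remarks that better placed grid points would save time. That work gives no rates. Every disturbance is applied at every grid point, so one step costs at least $mn$. This paper asks how much work such bounding functions really require.

Fix the state dimension $d$ and put $R=TL/\eps$, where $T$ is the horizon, $L$ is a Lipschitz bound and $\eps$ is the gap between the bounds. Let $n\le\infty$ be the number of values a disturbance can take. Theorems \ref{thmMain} and \ref{thmLower} show that, up to logarithmic factors, the optimal cost is
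\begin{equation}\label{eqW}
\cW:=T\,R^{d/2}\,\min(n,R^2)^{(1-d/4)^+}.
\end{equation}
For general disturbances this equals $TR^{\max(2,d/2)}$. Thus for $d\le4$, a Bellman step over the whole state space costs about as much as one Monte Carlo estimate at a single state. For $d\ge4$, it costs about as much as a step with no noise. The upper bound counts all arithmetic, whereas the lower bound counts only evaluations of the model. Randomization is essential, since the optimal deterministic cost is $TnR^{d/2}$.

Two devices give the upper bound. The first shares disturbances between states. Second differences of a convex function are nonnegative, so they cannot cancel in an average. Wherever the average is nearly affine, the individual terms therefore have little curvature in total. Each disturbance is sent down a hierarchy of grids and is dropped at random where its own curvature is small. On the finest grid only polylogarithmically many disturbances reach each point. The second device turns a nearly convex function into an exactly convex one that can be evaluated in polylogarithmic time. It keeps the errors from compounding over the horizon.

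The closest complexity results concern dual dynamic programming for convex stochastic programs. Lan \cite{lan} and Zhang and Sun \cite{zhangsun} bound the number of iterations with exponent $d$ in the accuracy. The bound in \cite{zhangsun} is $O(TR^d)$, and it comes with a lower bound of exponent about $d/2$ for the algorithms studied there. Lecl\`ere \cite{leclere} obtains $O(TR^{d+1})$ for randomly sampled forward passes. In these methods an exact cut requires one stage problem for every scenario, so the two costs again multiply. The classical bounds of Chow and Tsitsiklis \cite{chow} and Rust \cite{rust} assume regular transition densities. Nested simulation avoids grids but treats one state at a time, and the costs in \cite{syedwang} and \cite{goldbergchen} are exponential in the horizon and in the inverse accuracy, respectively.

Several ingredients come from elsewhere. The exponent $d/2$ for approximating one convex function goes back to Dudley \cite{dudley}; see \cite{bonito} for fixed sampling points and \cite{simchowitz} for adaptive noisy sampling on an interval. The grids below are a version of the hierarchy of Macbeath regions of Arya, da Fonseca and Mount \cite{afm1}. Multilevel sampling for parametric integrals is due to Heinrich and Sindambiwe \cite{heinrichsind,heinrich01}, and adaption in that problem is studied in \cite{heinrich23}. In that theory the exponent $\max(2,d/2)$ belongs to integrands with two bounded derivatives in the parameter. Here it is obtained in the uniform norm for integrands with kinks at unknown places. Random truncation of levels is used in \cite{rheeglynn}, and sampling terms in proportion to their influence in \cite{langberg}. The second device is a local filter in the sense of \cite{saks}, and its penalty was suggested by the layering of caps in \cite{afm2}.

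Section \ref{secModel} gives the model and the measure of cost. Section \ref{secApprox} constructs the convex approximation operator. Section \ref{secConv} builds the grids and the sampling scheme and proves the upper bound. The lower bounds are in Section \ref{secLower}. Section \ref{secApp} treats partially observable processes, Bermudan options and stochastic programs, and Section \ref{secEnd} closes the paper.

\section{Markov decision process}\label{secModel}

Time runs over $t=0,\dots,T$ with $T\ge1$. A state is a pair $(p,z)$, where $p$ lies in a finite set $\PPP$ and $z$ lies in a polytope $\ZZZ\subseteq Q:=[-1,1]^d$ with the origin in its interior. Actions come from a finite set $\AAA$. Action $a$ at time $t$ triggers a disturbance $W=W^{p,a}_{t+1}$, which is independent of the past and takes values in an arbitrary measurable space. If $W=w$, the state moves to $(\chi_{t+1}(w),f_{t+1}(w,z))\in\PPP\times\ZZZ$. Since $w$ may record $p$ and $a$, the discrete component can be any controlled Markov chain. The transition operator is
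\[
\cK^a_tv(p,z)=\EE\big[\gamma_{t+1}(W,z)\,v(\chi_{t+1}(W),f_{t+1}(W,z))\big],
\]
where $\gamma_{t+1}\ge0$ and $\EE\gamma_{t+1}(W,z)\le1$. The model in \cite{yee} has $\gamma=1$. The weight is included to allow discounting and changes of measure. Given rewards $r_t(p,z,a)$ and a scrap value $r_T(p,z)$, the value functions are
\[
v^*_T=r_T,\qquad v^*_t=\cT_tv^*_{t+1},\qquad
\cT_tv(p,z)=\max_{a\in\AAA}\big(r_t(p,z,a)+\cK^a_tv(p,z)\big).
\]
The value $v^\pi_t$ of a policy $\pi$ obeys the same recursion with $a=\pi_t(p,z)$ in place of the maximum.

Throughout, $|\cdot|$ is the Euclidean norm, $\BB$ is its unit ball, and $\|\cdot\|$ without subscript is the supremum norm. The letter $C$ denotes a constant that depends only on $d$ and $\ZZZ$ and may change between occurrences. Numbered constants keep their values.

\subsection{Convex value functions}
A box is a product of $d$ compact intervals of positive length. For a box $\Gamma$, let $\cC(\Gamma)$ consist of the real-valued functions on $\ZZZ$ that are suprema of affine functions with gradients in $\Gamma$. Fix numbers $0<\eps\le L$ and put $R=TL/\eps$.

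\begin{assumption}\label{assValue}
There are known boxes $\Gamma_t\subseteq L\BB$ such that $v^*_t(p,\cdot)\in\cC(\Gamma_t)$ for all $t$ and $p$.
\end{assumption}

\begin{assumption}\label{assSample}
Let $t<T$, $p\in\PPP$ and $a\in\AAA$. Suppose that $v(p',\cdot)\in\cC(\Gamma_{t+1})$ for all $p'$ and that $\|v-v^*_{t+1}\|\le\eps$. Then, as $w$ ranges over the values of $W^{p,a}_{t+1}$, the functions
\begin{equation}\label{eqPhi}
\phi_w(z)=r_t(p,z,a)+\gamma_{t+1}(w,z)\,v(\chi_{t+1}(w),f_{t+1}(w,z))
\end{equation}
are convex and $L$-Lipschitz, and take values in a common interval of length $L$.
\end{assumption}

Assumption \ref{assSample} is a quantitative form of the requirement in \cite{yee} that sampled transition operators preserve convexity. For example, let $\gamma=1$ and $\eps\le1$, let $f_{t+1}(w,\cdot)$ be affine with mean Lipschitz constant at most one, and let rewards and scrap be convex, $1$-Lipschitz and bounded by one. Both assumptions then hold with $L=CT$, and with $L$ independent of $T$ under a fixed discount. Nonlinear dynamics are also allowed. If $\gamma=1$ and $\Gamma_{t+1}\subseteq[0,\infty)^d$, convex rewards and convex components of $f_{t+1}(w,\cdot)$ make \eqref{eqPhi} convex.

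\subsection{Cost}
A \emph{call} evaluates a reward, the scrap, or the triple $(\chi,f,\gamma)$ at one state for one disturbance. Disturbances are accessed only through calls. An algorithm may draw independent copies of any $W^{p,a}_{t+1}$ and use each copy in many calls. The case $n<\infty$ means that, in addition, every disturbance is given as a list of at most $n$ scenarios with known probabilities. The case $n=\infty$ imposes no restriction. Calls, draws, uniform random numbers and operations on real numbers, including square roots, logarithms and rounding, take unit time.

\begin{defn}
An \emph{$\eps$-solution} consists of a policy $\pi$ and convex piecewise linear functions $\underline v_t(p,\cdot)$, all of which can be evaluated without further calls, such that
\[
\underline v_t\le v^\pi_t\le v^*_t\le\underline v_t+\eps\qquad\text{on }\PPP\times\ZZZ\text{ for }t=0,\dots,T.
\]
\end{defn}

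\section{Approximation}\label{secApprox}

The sampling scheme of Section \ref{secConv} takes convex functions as input, but its output is only close to a convex function. This section constructs an operator that restores exact convexity. The first step removes the boundary of $\ZZZ$. Put $\mu(x)=\min\{s\ge1:x\in s\ZZZ\}$, and extend any $h:\ZZZ\to\RR$ to $\RR^d$ by
\begin{equation}\label{eqExt}
\bar h(x)=h(0)+\mu(x)\big(h(x/\mu(x))-h(0)\big)+2\sqrt d\,(\mu(x)-1).
\end{equation}
The extension commutes with weighted averages, and $|\bar h_1-\bar h_2|\le C\|h_1-h_2\|$ on $3Q$. Write $h^\star(q)=\max_{z\in\ZZZ}(q\cdot z-h(z))$.

\begin{lemma}\label{lemExt}
If $h$ is convex and $1$-Lipschitz on $\ZZZ$, then $\bar h$ is convex and $C$-Lipschitz on $\RR^d$, and $h^\star(q)=\max_{x\in Q}(q\cdot x-\bar h(x))$ for $|q|\le1$.
\end{lemma}

\begin{proof}
Assume $h(0)=0$. The function $sh(x/s)+2\sqrt d(s-1)$ is jointly convex on the convex set $\{(x,s):s\ge\mu(x)\}$. It is nondecreasing in $s$, because for $s'>s\ge\mu(x)$
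\[
s'h(x/s')-sh(x/s)\ge-2(s'-s)|x/s'|\ge-2\sqrt d\,(s'-s).
\]
So $\bar h$ is its minimum over $s$ and is convex. A convex function with $|\bar h(x)|\le C|x|$ is $C$-Lipschitz. Finally, with $z=x/\mu(x)$,
\[
\big(q\cdot x-\bar h(x)\big)-\big(q\cdot z-h(z)\big)=(\mu(x)-1)\big(q\cdot z-h(z)-2\sqrt d\big)\le0.\qedhere
\]
\end{proof}

A small perturbation of a convex function may have many local minima. The next lemma shows that its minimum can nevertheless be found exactly once a fixed penalty has been added. For $J\ge1$, let $\GGG_J=[0,1]^d\cap2^{-J}\mathbb Z^d$. The depth $\dep(s)$ of a dyadic number $s$ is the least $j\ge0$ with $2^js\in\mathbb Z$. Put
\[
\pen_\eta(x)=5\eta\sum_{i=1}^d(7J)^{i-1}\dep(x_i),\qquad x\in\GGG_J.
\]

\begin{lemma}\label{lemSearch}
Let $g$ be convex and $2^J\eta$-Lipschitz on $[0,1]^d$, and let $|\hat g-g|\le\eta$ on $\GGG_J$. An exact minimizer of $\hat g+\pen_\eta$ over $\GGG_J$ can be found with $O(J^{2d})$ operations and evaluations of $\hat g$. The minimum is within $(7J)^d\eta$ of $\min g$.
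\end{lemma}

\begin{proof}
Consider first the search for $d=1$. Suppose a minimizer $x$ has depth $j\ge1$. The points $x\pm2^{-j}$ have smaller depth, so $\hat g(x\pm2^{-j})\ge\hat g(x)+5\eta$. Hence $g(x\pm2^{-j})\ge g(x)+3\eta$. By convexity, the increments of $g$ between consecutive multiples of $2^{-j}$ are at most $-3\eta$ to the left of $x$ and at least $3\eta$ to its right. The increments of $\hat g$ have the same signs, so bisection on these signs returns $x$. It is therefore enough to run one bisection for each $j=1,\dots,J$ and to compare the outputs and the two endpoints. This takes $O(J^2)$ evaluations.

For general $d$, put $\eta_i=(7J)^{i-1}\eta$, $g_1=g$, $\hat g_1=\hat g$, and
\[
g_{i+1}=\min_{x_i\in[0,1]}g_i,\qquad
\hat g_{i+1}=\min_{x_i\in[0,1]\cap2^{-J}\mathbb Z}\big(\hat g_i+5\eta_i\dep(x_i)\big).
\]
Each $g_i$ is convex and $2^J\eta$-Lipschitz. If $|\hat g_i-g_i|\le\eta_i$, then $|\hat g_{i+1}-g_{i+1}|\le\eta_i+5J\eta_i+\eta\le\eta_{i+1}$, and the search above computes one value of $\hat g_{i+1}$ from $O(J^2)$ values of $\hat g_i$. The required minimum is $\hat g_{d+1}$.
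\end{proof}

The grid, the penalty and the lemma carry over to any box by rescaling the coordinates. For a box $\Gamma$, define
\[
\Pi_\Gamma F(z)=\max_{q\in\Gamma}\big(q\cdot z-F^\star(q)\big).
\]
This is the largest member of $\cC(\Gamma)$ below $F$. The map $\Pi_\Gamma$ is monotone and commutes with adding constants, so it is nonexpansive in $\|\cdot\|$.

\begin{theorem}\label{thmFilter}
There is a constant $C_0\ge1$ for which the following holds with $\eta=C_0J^{2d}2^{-J}$. Let $F$ be convex and $1$-Lipschitz on $\ZZZ$, let $\|\hat F-F\|\le2^{-J}$, and let $\Gamma\subseteq\BB$ be a box.
\begin{itemize}
\item[(a)] There is a function $\cS_\Gamma\hat F\in\cC(\Gamma)$ within $\eta$ of $\Pi_\Gamma F$ that can be evaluated exactly at any point with $O(J^{4d})$ operations and evaluations of $\hat F$.
\item[(b)] For $0<\tau\le1$, one can list $O(\tau^{-d/2})$ affine functions, at that same cost for each, whose maximum is within $\tau+3\eta$ of $\Pi_\Gamma F$.
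\end{itemize}
\end{theorem}

\begin{proof}
Extend $F$ and $\hat F$ by \eqref{eqExt}. Take $\eta'=C2^{-J}$ with $C$ large, and put $\eta''=(7J)^d\eta'$ and $\eta=(7J)^d\eta''$. With $x$ and $q$ ranging over the grids of $Q$ and $\Gamma$, define
\[
H(q)=\max_x\big(q\cdot x-\hat F(x)-\pen_{\eta'}(x)\big),\qquad
\cS_\Gamma\hat F(z)=\max_q\big(q\cdot z-H(q)-\pen_{\eta''}(q)\big).
\]
The second function is a maximum of affine functions with gradients in $\Gamma$. By Lemmas \ref{lemExt} and \ref{lemSearch}, $|H-F^\star|\le\eta''$ on $\Gamma$, and one value of $H$ takes $O(J^{2d})$ evaluations. Applying Lemma \ref{lemSearch} to the convex function $F^\star(q)-q\cdot z$ proves (a).

For (b), let $y$ run through a $\sqrt\tau$-net of $2Q$. Use Lemma \ref{lemSearch} to find a minimizer $q_y$ of $H(q)+\frac12|q-y|^2+\pen_{\eta''}(q)$, and list the function $q_y\cdot z-H(q_y)$. It is at most $\Pi_\Gamma F+\eta$. The point $q_y$ minimizes $F^\star(q)+\frac12|q-y|^2$ over $\Gamma$ up to $2\eta$. For any $z$, this objective differs by a constant from
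\[
F^\star(q)-q\cdot z+\tfrac12|q+z-y|^2.
\]
Let $q'$ attain $\Pi_\Gamma F(z)$, and choose $y$ within $\sqrt\tau$ of $q'+z$. Comparing $q_y$ with $q'$ gives $F^\star(q_y)-q_y\cdot z\le-\Pi_\Gamma F(z)+\tau+2\eta$, which proves (b).
\end{proof}

\section{Convergence}\label{secConv}

The main work in a Bellman step is to approximate an average
\begin{equation}\label{eqF}
F=\sum_{k=1}^n\rho_k\phi_k,\qquad\rho_k>0,\quad\sum_k\rho_k=1,
\end{equation}
of convex $1$-Lipschitz functions on $\ZZZ$ while evaluating few of its terms. In the first three subsections, functions on $\ZZZ$ are identified with their extensions \eqref{eqExt}.

\begin{defn}
A \emph{table of order $j$} is a data structure that defines a function on $\ZZZ$ and returns any of its values in time $Cj^C$, using no calls and no randomness. Its \emph{error} for $F$ is its uniform distance from $F$ on $\ZZZ$.
\end{defn}

\subsection{Local norms}
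Write $\Delta_uh(x)=h(x+u)+h(x-u)-2h(x)$. For convex $h$ this is a nonnegative, even, convex function of $u$ that vanishes at zero. For $l=0,1,\dots$, the set
\[
M_l(x)=\{u\in\RR^d:2^l\Delta_uF(x)+|u|^2\le1\}
\]
is therefore the unit ball of a norm $\|\cdot\|_{x,l}$. It describes a neighbourhood of $x$ on which $F$ is affine up to $2^{-l}$.

\begin{lemma}\label{lemNorm}
The local norms have the following properties.
\begin{itemize}
\item[(a)] $|u|\le\|u\|_{x,l}\le C2^l|u|$ and $\|u\|_{x,l}\le\|u\|_{x,l+1}\le2\|u\|_{x,l}$.
\item[(b)] If $\|y-x\|_{x,l}\le1/6$, then $\frac12\|u\|_{x,l}\le\|u\|_{y,l}\le2\|u\|_{x,l}$ for all $u$.
\item[(c)] $\int_{3Q}(\vol M_l(x))^{-1}\,dx\le C2^{ld/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\Delta_uF\le C|u|$ and $\Delta_{u/2}F\le\frac12\Delta_uF$. For the rest, put $\delta=2^{-l}$ and $G=F+\frac\delta2|\cdot|^2$, so that $M_l(x)=\{u:\Delta_uG(x)\le\delta\}$. Take a subgradient $q_0$ of $G$ at $x$ and set $g(u)=G(x+u)-G(x)-q_0\cdot u\ge0$.

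(b) Let $y=x+\alpha u'$ with $u'\in M_l(x)$ and $0\le\alpha\le1/3$. For $u\in M_l(x)$, convexity and $g\ge0$ give
\[
\Delta_{(1-\alpha)u}G(y)\le2\alpha g(u')+(1-\alpha)(g(u)+g(-u))\le(1+\alpha)\delta.
\]
Hence $\|\cdot\|_{y,l}\le\frac{1+\alpha}{1-\alpha}\|\cdot\|_{x,l}\le2\|\cdot\|_{x,l}$. If $\alpha\le1/6$, then $\|x-y\|_{y,l}\le1/3$, and the roles of $x$ and $y$ can be exchanged.

(c) Consider the set of $\delta$-subgradients
\[
\Sigma(x)=\{q:G(x')\ge G(x)+q\cdot(x'-x)-\delta\text{ for all }x'\in\RR^d\}.
\]
It is a convex body, bounded uniformly for $x\in3Q$. The support function of $\Sigma(x)-q_0$ is $u\mapsto\inf_{s>0}(g(su)+\delta)/s$ \cite[Section 23]{rockafellar}. If $u\notin M_l(x)$, one of $g(\pm u)$ exceeds $\delta/2$. The support function is then at least $\delta/2$ at one of $\pm u$ and nonnegative at the other. By John's theorem, $\Sigma(x)$ lies in a translate of an ellipsoid $V\BB$ with $|\det V|\le C\vol\Sigma(x)$. It follows that $M_l(x)\supseteq\{u:|V^\top u|<\delta/4\}$, and so
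\[
(\vol M_l(x))^{-1}\le C\delta^{-d}\vol\Sigma(x).
\]
Now use Minty's change of variables $y=x+q$ \cite{minty}. The integral of $\vol\Sigma(x)$ over $3Q$ is the volume of $\{(x,y):x\in3Q,\ y-x\in\Sigma(x)\}$, and $y$ is bounded on this set. If $(x,y)$ and $(x',y)$ both belong to it, adding the two defining inequalities gives $|x-x'|^2\le2\delta$. The volume is therefore at most $C\delta^{d/2}$.
\end{proof}

\subsection{Adaptive grids}
Fix $j\ge1$. In this subsection, a table of order $j$ for $F$ with error at most $2\sqrt d\,2^{-j}$ is given. A \emph{frame} at $(x,l)$ is a lower triangular matrix $B$ with positive diagonal such that
\[
|y|\le\|By\|_{x,l}\le C_1|y|\qquad\text{for all }y\in\RR^d,
\]
where $C_1$ is the constant chosen in the next proof.

\begin{lemma}\label{lemFrame}
Let $x\in2Q$ and $l\le j$. Given a matrix $B'$ with $|y|/K\le\|B'y\|_{x,l}\le K|y|$ for all $y$, a frame at $(x,l)$ can be computed with $O_K(1)$ operations and table values. The constant $C_1$ does not depend on $K$.
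\end{lemma}

\begin{proof}
Write $M=M_l(x)$. For $|u|\le1$, the table gives $2^l\Delta_uF(x)+|u|^2$ up to an additive constant $C_2$. Accept $u$ if $|u|\le1$ and the computed value is at most $1+C_2$. All points of $M$ are accepted, and all accepted points lie in $(1+2C_2)M$.

Test the image under $B'$ of a $1/(4K)$-net of $K\BB$, and let $U$ be the accepted set. Then $\frac34M\subseteq U+\frac14M$, and comparing support functions gives $\frac12M\subseteq\conv U$. Choose a matrix $B_0$ with columns in $U$ and the largest absolute determinant. Cramer's rule gives $U\subseteq B_0Q$. Hence
\[
\frac{|y|}{2\sqrt d}\le\|B_0y\|_{x,l}\le(1+2C_2)\sqrt d\,|y|.
\]
Multiply $2\sqrt d\,B_0$ on the right by an orthogonal matrix that makes it lower triangular with positive diagonal. The result is a frame with $C_1=2d(1+2C_2)$.
\end{proof}

A \emph{node} at level $l$ is a point $c$ together with a frame $B_c$ at $(c,l)$. Put
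\[
\theta=\frac1{24d^2C_1^2(j+1)},\qquad u_i=\frac{B_ce_i}{dC_1},
\]
where $e_1,\dots,e_d$ is the standard basis. The \emph{core} of the node is $c+\theta B_c\BB$, and its \emph{cell} is $\conv\{c\pm u_i:i\le d\}$. For a convex function $h$, define an affine function $I_ch$ and a number $\sigma_c(h)$ by
\[
I_ch\Big(c+\sum_iy_iu_i\Big)=h(c)+\sum_iy_i\frac{h(c+u_i)-h(c-u_i)}2,\qquad
\sigma_c(h)=\frac12\sum_i\Delta_{u_i}h(c).
\]
The convex function $h-I_ch$ equals $\frac12\Delta_{u_i}h(c)$ at $c\pm u_i$, so it is at most $\sigma_c(h)$ on the cell. It vanishes at the centre $c$, so it is also at least $-\sigma_c(h)$ there. Moreover $du_i\in M_l(c)$. Thus
\begin{equation}\label{eqCell}
|h-I_ch|\le\sigma_c(h)\text{ on the cell},\qquad\sigma_c(F)\le2^{-l-1}.
\end{equation}
The important feature of this error bound is that it is linear in $h$.

\begin{lemma}\label{lemForest}
In time $Cj^C2^{jd/2}$ one can build a forest of nodes with levels $0,\dots,j$ such that:
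\begin{itemize}
\item[(a)] for every $z\in\ZZZ$, a node of level $j$ whose core contains $z$ can be found in time $Cj^d$;
\item[(b)] the core of a node of level $j$ lies in its own cell and in the cells of all its ancestors;
\item[(c)] level $l$ has at most $Cj^{2d}2^{ld/2}$ nodes.
\end{itemize}
\end{lemma}

\begin{proof}
For the roots take a $\theta/C$-net of $Q$, with frames obtained from $B'$ equal to the identity. There are $O(j^d)$ roots. Their cores cover $Q$ by Lemma \ref{lemNorm}(a).

Let $b$ be a node of level $l<j$, and let $Y\subseteq\BB$ be a fixed $1/(16C_1)$-net of $\BB$. For each $y\in b+\theta B_bY$, compute a frame $B$ at $(y,l+1)$ from $B'=B_b$. Lemma \ref{lemNorm} permits this with $K=4C_1$. Next round $y$ to a lattice. Let $D$ be the diagonal matrix in which $D_{ii}$ is the largest integer power of two not exceeding $\theta B_{ii}/(4C_1\sqrt d)$. Since $B$ is triangular, numbers $\xi_i\in[0,D_{ii}/B_{ii})$ can be chosen successively so that
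\[
c=y+B\xi\in D\mathbb Z^d,\qquad\text{and then}\quad\|c-y\|_{y,l+1}\le\theta/4.
\]
Say that $b$ generates $c$. Sort all points generated by level $l$ and merge equal points. The distinct points form level $l+1$. For each of them, keep one triple $(b,B,D)$ that produced it, make $b$ its parent, and compute its frame from $B'=B$. Every node also keeps pointers to the $O(1)$ nodes that it generated. By Lemma \ref{lemNorm},
\begin{equation}\label{eqStep}
\|c-b\|_{b,l}\le C_1\theta+\theta/2\le2C_1\theta.
\end{equation}
In particular, all points in the construction stay in $2Q$.

(a) If $x$ is in the core of $b$, some $y$ above has $\|x-y\|_{b,l}\le\theta/16$, and hence $\|x-y\|_{y,l+1}\le\theta/4$. The corresponding point $c$ satisfies $\|x-c\|_{y,l+1}\le\theta/2$, so $\|x-c\|_{c,l+1}\le\theta$. Thus $x$ lies in the core of $c$. It suffices to scan the roots and follow the pointers.

(b) Let $c_l,\dots,c_j$ be a branch, and let $c_{j+1}$ be a point in the core of $c_j$. By \eqref{eqStep} and Lemma \ref{lemNorm}(a), $\|c_{i+1}-c_i\|_{c_i,l}\le2C_1\theta$ for $l\le i\le j$. Induction on $i$, using Lemma \ref{lemNorm}(b), gives
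\[
\|c_{i+1}-c_l\|_{c_l,l}\le4C_1\theta(i+1-l)\le\frac1{6d^2C_1}.
\]
The $\ell_1$-norm of $B_{c_l}^{-1}(c_{j+1}-c_l)$ is therefore at most $1/(dC_1)$, so $c_{j+1}$ is in the cell of $c_l$.

(c) Fix $l\ge1$ and put $U_c=c+\frac16M_l(c)$ for each node $c$ of level $l$. By Lemma \ref{lemNorm}(a), the singular values of a frame, and hence its diagonal entries, lie between $2^{-l}/C$ and $C_1$. So only $O(j^d)$ matrices $D$ occur. Suppose $c$ and $c'$ have the same $D$, and $U_c$ meets $U_{c'}$. Two applications of Lemma \ref{lemNorm}(b) give $\|c'-c\|_{c,l}\le5/6$. Hence $c'\in c+2BQ$, where $B$ is the matrix kept for $c$. Counting one coordinate at a time, this set contains at most $\prod_i(4B_{ii}/D_{ii}+1)\le Cj^d$ points of $D\mathbb Z^d$. So no point lies in more than $Cj^{2d}$ of the sets $U_c$. Each $U_c$ is contained in $3Q$ and, by Lemma \ref{lemNorm}(b), contributes at least $12^{-d}$ to the integral in Lemma \ref{lemNorm}(c). The bound follows.
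\end{proof}

\subsection{Monte Carlo sampling}
The correction to $F$ from one level to the next is small, but it may come entirely from a few terms that have a kink in the cell. Uniform subsampling would miss those terms. In the following scheme each term is kept with a probability proportional to its own second differences.

\begin{theorem}\label{thmAverage}
Let $F$ be as in \eqref{eqF}, and let $J\ge1$ and $0<\beta\le1/2$. With probability at least $1-\beta$, a table of order $J$ for $F$ with error at most $2^{-J}$ can be built using
\[
C\big(J+\log(1/\beta)\big)^C\big(n+2^{Jd/2}\,n^{(1-d/4)^+}\big)
\]
operations and evaluations of single terms $\phi_k$. A deterministic variant uses $CJ^Cn2^{Jd/2}$.
\end{theorem}

\begin{proof}
Start from the constant table $F(0)$, whose error is at most $\sqrt d$. Round $j=1,\dots,J$ takes a table with error at most $2\sqrt d\,2^{-j}$ and returns one with error at most $2^{-j}$. Condition on the earlier rounds having succeeded, and build the forest of Lemma \ref{lemForest}. The forest is now fixed.

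\emph{Affine approximations along a branch.} For a term $k$ and a node $c$ of level $l$, let $c'$ minimize $\sigma_{c'}(\phi_k)$ among $c$ and its ancestors, with ties resolved towards the root. Put
\[
s_{k,c}=\sigma_{c'}(\phi_k),\qquad I_{k,c}=I_{c'}\phi_k.
\]
This pair is obtained from the pair at the parent with $O(1)$ evaluations of $\phi_k$. Call a point $x$ \emph{relevant} to $c$ if it lies in the core of a node of level $j$ that equals $c$ or descends from it. By \eqref{eqCell}, Lemma \ref{lemForest}(b) and the linearity of $\sigma_c$,
\begin{equation}\label{eqBudget}
|\phi_k(x)-I_{k,c}(x)|\le s_{k,c}\ \text{ for relevant }x,\qquad\sum_k\rho_ks_{k,c}\le2^{-l-1}.
\end{equation}

\emph{The estimator.} Set $\lambda=C(J+\log(1/\beta))$ and $N=144\,d\,j^24^j\lambda$. For $c$ at level $l$, put
\[
\omega_{k,c}=\min\big(1,\,N2^{-l}\rho_ks_{k,c}\big).
\]
These numbers do not increase along a branch. Draw independent uniform variables $U_1,\dots,U_n$ on $(0,1)$. Term $k$ visits all roots, and it visits the children of $b$ exactly when $U_k<\omega_{k,b}$. By monotonicity it has then visited $b$ itself. So the visits can be carried out from the roots downwards at constant cost each. They produce the affine functions
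\[
X_c=\sum_k\rho_kI_{k,c}\ \text{ for a root }c,\qquad
X_c=\sum_{k:\,U_k<\omega_{k,b}}\rho_k\frac{I_{k,c}-I_{k,b}}{\omega_{k,b}}\ \text{ for a child $c$ of }b.
\]
At each node of level $j$, store the sum of the $X_c$ along its branch. The new table locates $z$ by Lemma \ref{lemForest}(a) and evaluates the stored function.

\emph{Error.} If $\omega_{k,b}=0$, the rule for ties gives $I_{k,c}=I_{k,b}$. The expectations therefore telescope, and the function stored at a node $c$ of level $j$ has mean $\sum_k\rho_kI_{k,c}$. By \eqref{eqBudget}, this mean is within $2^{-j-1}$ of $F$ on the core.

Now let $c$ be a child of a node $b$ of level $l$, and let $x$ be relevant to $c$. Then $|I_{k,c}(x)-I_{k,b}(x)|\le2s_{k,b}$. The contributions of the terms $k$ to $X_c(x)$ are independent, and only those with $0<\omega_{k,b}<1$ are random. Each of these is bounded by $2^{l+1}/N\le2^j/N$, and the sum of their variances is at most
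\[
\sum_{k:\,0<\omega_{k,b}<1}\frac{4\rho_k^2s_{k,b}^2}{\omega_{k,b}}\le\frac{2^{l+2}}N\sum_k\rho_ks_{k,b}\le\frac2N.
\]
By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,
\[
|X_c(x)-\EE X_c(x)|\le2\sqrt{\lambda/N}+2^j\lambda/N\le\frac{2^{-j}}{4\sqrt d\,j}.
\]
Apply this to every node $c'$ of level $j$, every non-root $c$ on its branch, and the $2d$ points $x=c'\pm\theta B_{c'}e_i$. The supremum of the modulus of an affine function over the core is at most $2\sqrt d$ times its maximum over these points. So each stored function is within $2^{-j-1}$ of its mean on its core, and the table has error at most $2^{-j}$.

\emph{Cost.} The number of terms that visit a given child of $b$ is at most $n$. It is a sum of independent indicators with mean at most $N4^{-l}/2$, by \eqref{eqBudget}. With probability at least $1-e^{-\lambda}$ it is at most $N4^{-l}+\lambda\le2N4^{-l}$. By Lemma \ref{lemForest}(c), the total number of visits is then at most
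\[
Cj^{2d}\Big(n+\sum_{l<j}2^{ld/2}\min(n,N4^{-l})\Big).
\]
If $d\ge4$, each summand is at most $N4^{-j}2^{jd/2}$. If $d<4$, the inequality $\min(n,s)\le n^{1-d/4}s^{d/4}$ bounds each summand by $n^{1-d/4}N^{d/4}$. Both give the stated cost.

A round involves at most $Cj^C2^{jd/2}$ exceptional events, so the choice of $\lambda$ makes it fail with probability at most $\beta/J$. The algorithm is aborted if it exceeds the time bound or cannot complete a step. Taking all $\omega_{k,c}=1$ gives the deterministic variant.
\end{proof}

\subsection{Modified value functions}
From here on, $\tO$ hides a factor $C\log^C(2R|\PPP||\AAA|/\beta)$, where $\beta$ is the failure probability.

\begin{theorem}\label{thmMain}
Let Assumptions \ref{assValue} and \ref{assSample} hold, and let $n\le\infty$ and $0<\beta\le1/2$. A randomized algorithm returns an $\eps$-solution with probability at least $1-\beta$ in time
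\[
\tO\Big(|\PPP||\AAA|^2\,T\,R^{d/2}\min(n,R^2)^{(1-d/4)^+}\Big).
\]
Each $\underline v_t(p,\cdot)$ is the maximum of $O((L/\eps)^{d/2})$ listed affine functions, and the policy takes time $\tO(|\AAA|)$ per decision. For $n<\infty$, a deterministic algorithm does the same in time $\tO(|\PPP||\AAA|^2\,TnR^{d/2})$.
\end{theorem}

\begin{proof}
Rescale so that $L=1$. Let $J$ be the least positive integer for which the number $\eta$ of Theorem \ref{thmFilter} satisfies $\eta\le\eps/(32T)$. Then $2^J=\tO(R)$. Modified value functions are constructed backwards so that
\begin{equation}\label{eqInd}
\hat v_t(p,\cdot)\in\cC(\Gamma_t),\qquad\|\hat v_t-v^*_t\|\le(T-t+1)\eta.
\end{equation}
For $t=T$, tabulate $r_T(p,\cdot)$ by Theorem \ref{thmAverage} with one term and apply $\cS_{\Gamma_T}$.

Given $\hat v_{t+1}$, fix $p$ and $a$ and consider the functions \eqref{eqPhi} with $v=\hat v_{t+1}$. Assumption \ref{assSample} applies to them. By Hoeffding's inequality on a $2^{-J-3}$-net of $\ZZZ$, the average over $n_0=\tO(4^J)$ independent draws is uniformly within $2^{-J-1}$ of $\EE\phi_W$ with high probability. Use this average if $n>n_0$, and the exact average otherwise. Theorem \ref{thmAverage}, with $J+1$ in place of $J$, now gives a table $\hat F_t(p,\cdot,a)$ within $2^{-J}$ of $r_t(p,\cdot,a)+\cK^a_t\hat v_{t+1}(p,\cdot)$. Each of these steps is allowed failure probability $\beta/(4T|\PPP||\AAA|)$. Define
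\[
\hat v_t(p,\cdot)=\cS_{\Gamma_t}\max_a\hat F_t(p,\cdot,a),\qquad\pi_t(p,z)\in\arg\max_a\hat F_t(p,z,a),
\]
with ties broken in a fixed order. The function $\cT_t\hat v_{t+1}(p,\cdot)$ is convex and $1$-Lipschitz, so $\hat v_t$ is within $\eta$ of $\Pi_{\Gamma_t}\cT_t\hat v_{t+1}$ by Theorem \ref{thmFilter}(a). The map $\Pi_{\Gamma_t}\cT_t$ is nonexpansive and sends $v^*_{t+1}$ to $v^*_t$, by Assumption \ref{assValue}. This proves \eqref{eqInd}.

For $a=\pi_t(p,z)$,
\[
\hat v_t(p,z)\le\cT_t\hat v_{t+1}(p,z)+\eta\le r_t(p,z,a)+\cK^a_t\hat v_{t+1}(p,z)+3\eta.
\]
Backward induction gives $\hat v_t\le v^\pi_t+3(T-t+1)\eta$, and so $v^*_t-v^\pi_t\le8T\eta\le\eps/4$. Theorem \ref{thmFilter}(b) with $\tau=\eps/8$ lists affine functions whose maximum is within $\eps/8+(T+3)\eta\le\eps/4$ of $v^*_t$. Subtracting $\eps/2$ from that maximum gives $\underline v_t$.

One value of $\phi_w$ needs $O(1)$ calls and one value of $\hat v_{t+1}$. The latter takes time $\tO(|\AAA|)$, because it reads only the tables for time $t+1$. The number $n'$ of terms in each average is $\tO(\min(n,R^2))$, and hence $n'=\tO(R^{d/2}(n')^{(1-d/4)^+})$. Summing the bound of Theorem \ref{thmAverage} over $t$, $p$ and $a$ gives the stated time. The deterministic algorithm uses exact averages and the deterministic variant of that theorem.
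\end{proof}

\section{Lower bounds}\label{secLower}

Both costs in Theorem \ref{thmMain} are optimal up to logarithmic factors. The hard instances hide a small convex bump in each of many short episodes. Affine rewards cancel the curvature on the way to the bumps, so that only the bumps affect the total reward. Similar convex perturbations appear in \cite{zhangsun}, and the testing argument is the one used for bandits in \cite{auer}.

\begin{theorem}\label{thmLower}
Let $\ZZZ=Q$, $|\PPP|=1$, $|\AAA|=2$, $\gamma=1$ and $R\ge C$. Consider algorithms that make at most $N$ calls and apply to all models satisfying Assumptions \ref{assValue} and \ref{assSample} with the given $T$, $L$, $\eps$ and $n$.
\begin{itemize}
\item[(a)] If a randomized algorithm returns an $\eps$-solution with probability at least $2/3$, then $N\ge\cW/(C\log^CR)$, with $\cW$ as in \eqref{eqW}.
\item[(b)] If $n<\infty$ and a deterministic algorithm returns an $\eps$-solution, then $N\ge TnR^{d/2}/(C\log^CR)$.
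\end{itemize}
If $T\ge C\log R$, both bounds hold even when the algorithm returns only a policy with $v^\pi_0(0)\ge v^*_0(0)-\eps$.
\end{theorem}

\begin{proof}
Rescale so that $L=5d^2$.

\emph{The models.} For an integer $K$ with $1\le K\le\log_4R$, put $h=2^{-K}$. Let $\GGG$ be the set of the $m=2^{dK}$ points of $Q$ whose coordinates are odd multiples of $h$. For $\xi\in\{0,1\}^{\GGG}$, define
\[
\psi_\xi(z)=|z|^2+\sum_{g\in\GGG}\xi_g\big(h^2/2-|z-g|^2\big)^+.
\]
The bumps have disjoint supports. So $\psi_\xi$ is the maximum of $|z|^2$ and the affine functions $2g\cdot z-|g|^2+h^2/2$ with $\xi_g=1$, and it belongs to $\cC([-2,2]^d)$. The actions are $a=\pm1$. An episode starts at $z=0$ and has $dK+2$ steps.
\begin{itemize}
\item \emph{Steering.} For $i=1,\dots,d$ and $\nu=K,\dots,1$, the coordinate $z_i$ moves to $z_i'=(z_i+a)/2$. The reward is $-4^{-\nu}(2az_i+1)$, which equals $4^{-\nu}z_i^2-4^{-(\nu-1)}(z'_i)^2$.
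\item \emph{Measurement.} The disturbance is a random vector $\xi$. The state moves to $\psi_\xi(z)e_1/(2d)$, with no reward.
\item \emph{Payment.} The reward is $2dz_1$, and the state returns to $0$.
\end{itemize}
Steering leads to a point $g\in\GGG$ of the controller's choice, and its rewards sum to $-|g|^2$. The episode therefore earns $\frac12h^2\EE\xi_g$ on average.

Take $\Gamma_t=[0,2d]^d$ at payment steps and $\Gamma_t=[-2,2]^d$ otherwise. Going backwards, a steering step halves one component of the gradient and adds at most $1/2$ to its modulus, so Assumption \ref{assValue} holds. At a measurement step, \eqref{eqPhi} is a nondecreasing convex function of $\psi_\xi$. At other steps the rewards and dynamics are affine. In every case its Lipschitz constant and the length of its range are at most $5d^2$, so Assumption \ref{assSample} holds. The only unknown data are the vectors $\xi$, and a call reveals at most one bit of one of them.

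If $T\ge d\log_4R+2$, use $E=\lfloor T/(dK+2)\rfloor$ episodes, followed by idle steps and zero scrap. A policy selects one point of $\GGG$ in each episode. For smaller $T$, put $E=1$, let the last step be a measurement with the payment as scrap, and let the earlier steps be idle. Then $v^*_{T-1}=\EE\psi_\xi$, and the point selected is a maximizer of $\underline v_{T-1}(g)-|g|^2$. In both cases $E\ge T/(C\log R)$, and a successful algorithm selects points for which the sum of $\frac12h^2\EE\xi_g$ over the episodes is within $\eps$ of the largest possible.

Let $0<\zeta\le1$, and put $R'=R/(C_3\log R)$. Assuming $\zeta R'\ge4$, choose the largest $K$ with $4^K\le\zeta R'$. For a suitable constant $C_3$,
\begin{equation}\label{eqPar}
Eh^2\zeta\ge40\eps,\qquad m\ge(\zeta R'/4)^{d/2}.
\end{equation}

\emph{Proof of} (a). Choose a hidden point $b_e\in\GGG$ uniformly and independently for each episode $e$. Two laws for $\xi$ are used. In the noiseless case, $\zeta=1$ and $\xi$ is the indicator of $b_e$. In the noisy case, $\zeta\le1/4$ and the bits are independent, with mean $1/2+\zeta$ at $b_e$ and $1/2$ elsewhere. If $n<\infty$, the noisy model has $n$ equally likely scenarios drawn independently from this law, and it is used only when $n\zeta^2\ge C_4\log R$. For large $C_4$, Hoeffding's inequality shows that with probability at least $0.99$, all $Em$ scenario averages are within $\zeta/4$ of their means.

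Outside this exceptional event, missing $b_e$ loses at least $h^2\zeta/4$. By \eqref{eqPar}, a successful algorithm misses at most $E/10$ hidden points. The expected fraction of hidden points selected is thus at least $0.9(2/3-0.01)>0.59$.

At most $E/20$ episodes receive more than $N_0=20N/E$ calls. Fix an episode $e$, and stop the algorithm without output if it is about to exceed $N_0$ calls there. Let $\PP_g$ be the law of the stopped run given $b_e=g$. Let $\PP_0$ be its law when episode $e$ has no hidden point, so that its bits are all zero or all fair, respectively. Let $N_g$ count the distinct bits with index $g$ revealed in that episode. Then the total variation distance satisfies
\[
d_{\mathrm{TV}}(\PP_0,\PP_g)\le\zeta\sqrt{2\EE_0N_g}.
\]
In the noiseless case this holds because the distance is at most $\PP_0(N_g\ge1)$. In the noisy case each such bit contributes at most $4\zeta^2$ to the relative entropy, and Pinsker's inequality applies. Average over $g$ and use $\sum_gN_g\le N_0$. The stopped run selects $b_e$ with probability at most $1/m+\zeta\sqrt{2N_0/m}$. Since $m\ge2$,
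\[
0.59\le0.05+0.5+\zeta\sqrt{40N/(Em)}.
\]
Together with \eqref{eqPar}, this gives
\[
N\ge\frac{Em}{C\zeta^2}\ge\frac{TR^{d/2}\,(\zeta^{-2})^{1-d/4}}{C\log^CR}.
\]
If $d\ge4$ or $n\le16C_4\log R$, the noiseless case proves (a). Otherwise use the noisy case with $\zeta=\max\big(4/R',\sqrt{C_4(\log R)/n}\big)$.

\emph{Proof of} (b). Choose $K$ for $\zeta=1$, take $n$ equally likely scenarios, and run the algorithm with all bits zero. Suppose $N<Enm/8$. At least half of the episodes receive at most $nm/4$ calls. In each of these, some point other than the selected one has had at most $n/2$ of its bits revealed. Set its remaining bits to one. The run is unchanged, but the selection now loses at least $Eh^2/8>\eps$. This is a contradiction.
\end{proof}

The proof is unaffected if calls also return derivatives in $z$, since the bumps have disjoint closed supports.

\section{Applications}\label{secApp}

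\subsection{Linear dynamics on an orthant}
Unbounded state spaces with linear dynamics can be reduced to a simplex. Consider the recursion
\[
v^*_t(p,x)=\max_{a\in\AAA}\big(r_t(p,x,a)+\EE\,v^*_{t+1}(P',Wx)\big),\qquad x\in[0,\infty)^{d+1},
\]
where $W$ is a nonnegative random matrix and the law of $(P',W)$ depends on $(t,p,a)$.

\begin{theorem}\label{thmOrthant}
Suppose the column sums of $W$ are at most $d+1$ and have means at most one. Suppose the rewards and value functions are suprema of linear functions with coefficients in $[-L_0,L_0]$, and let $\eps\le L_0$. With probability at least $1-\beta$, a policy and convex bounding functions with gap $\eps|x|_1$ on the whole orthant can be computed in time $\tO\big(|\PPP||\AAA|^2\,T(TL_0/\eps)^{\max(2,d/2)}\big)$.
\end{theorem}

\begin{proof}
By homogeneity it suffices to work on the simplex $|x|_1=1$, which is affinely equivalent to a polytope $\ZZZ$. Put $\gamma(W,x)=|Wx|_1$ and $f(W,x)=Wx/|Wx|_1$, with $f$ arbitrary when $Wx=0$. Assumption \ref{assValue} holds with boxes of size $CL_0$. A function $v$ as in Assumption \ref{assSample} is bounded by $2L_0$. On the simplex it is therefore a supremum of linear functions $\alpha\cdot x$ with $|\alpha|\le CL_0$. So $\gamma\,v(P',f)=\sup_\alpha\alpha\cdot Wx$, which is convex, $CL_0$-Lipschitz and bounded by $CL_0$. Theorem \ref{thmMain} applies with $L=CL_0$.
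\end{proof}

This covers partially observable processes, an extension proposed in \cite{yee}. Let there be $S=d+1$ hidden states and rewards in $[0,1]$, and let $x$ be the unnormalized belief \cite{smallwood}. Simulate one transition and one observation from a uniformly chosen hidden state. Let $W_{s's}$ be the joint density of the next state $s'$ and this observation given $s$, divided by the density from which the observation was drawn. The hypotheses hold with $L_0=T+1$. An $\eps$-optimal policy for all initial beliefs is thus found in time
\[
\tO\big(|\AAA|^2\,T\,(T^2/\eps)^{\max(2,(S-1)/2)}\big).
\]
The observation space is arbitrary, provided observations can be sampled and their likelihoods evaluated.

For a Bermudan basket put or max-call on $d$ assets with a nonnegative interest rate, let $x$ consist of the strike and the discounted prices. Then $W$ is diagonal with entries of mean one, and $L_0=1$ because the payoff is collected only once. To bound the column sums, tilt the law of $W$ by $\operatorname{tr}W/(d+1)$ and divide $W$ by the same factor. This leaves the recursion unchanged. In the Black--Scholes model the tilted law is a mixture of $d+1$ lognormal laws. The resulting bounds hold at all prices, without the truncation of returns used for the upper bounds in \cite{yee}.

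\subsection{Multistage convex programs}
Consider the recursion
\[
v^*_T=0,\qquad v^*_t(z)=\EE\inf_{y\in\ZZZ}\big(c_{t+1}(W_{t+1},z,y)+v^*_{t+1}(y)\big),
\]
where each $c_{t+1}(w,\cdot,\cdot)$ is jointly convex, $L_0$-Lipschitz in $z$, and takes values in $[0,L_0]$. For convex Lipschitz $v$, the optimal value $\phi_w(z)=\inf_y(c_{t+1}(w,z,y)+v(y))$ of a stage problem is convex and $L_0$-Lipschitz, with values in $[\min v,\min v+L_0]$. The Bellman operator is again nonexpansive. The construction of the bounding functions in Theorem \ref{thmMain} therefore applies with $\Gamma_t=[-L_0,L_0]^d$ and $L=\sqrt d\,L_0$. It brackets all cost-to-go functions within $\eps$ after solving $\tO(\cW)$ stage problems. For $d\ge4$ this number does not depend on the number of scenarios.

\section{Conclusion}\label{secEnd}

For convex Markov decision processes, the costs of representing the value functions and of estimating the expectations need only be added. Sampling dominates below state dimension four and the grid dominates above it. The resulting cost is optimal up to logarithmic factors in the horizon, the accuracy and the number of scenarios. It is attained by bounding functions that are valid with high probability, while deterministic algorithms must pay the product.

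The constants and the powers of the logarithms grow quickly with $d$, and no numerical performance is claimed here. The lower bounds concern models accessed through calls, so special structure such as a known smooth transition density may allow faster methods. It remains open which logarithmic factors are necessary, and whether the same sharing of disturbances can be combined with grids placed along simulated trajectories.

\end{document}
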